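# Layer-Wise Momentum Analysis Does Not Need Micro-Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise learning rates are a standard tool in large-batch training. Huo, Gu and Huang support them with a non-convex convergence theorem for mini-batch Nesterov momentum, argued by splitting each iteration into one micro-step per layer. That theorem is false as printed: the method can diverge on convex quadratics that satisfy all of its hypotheses. We prove its conclusion, with the same constants and the same assumptions on the loss, under one corrected learning rate condition. The proof consists of two one-step estimates and a completed square. It also gives the printed theorem unchanged when the layers are weakly coupled. The corrected condition is optimal without momentum, and optimal up to an absolute constant for every momentum and batch size.

## 1. Introduction

Large batches shorten the training of deep neural networks, provided that the learning rate is adapted to the batch size [7] and to the layer [17]. To explain these practices, Huo, Gu and Huang [8] studied mini-batch Gradient Descent (mGD) and mini-batch Nesterov's Accelerated Gradient (mNAG) with a separate Lipschitz constant, variance factor and learning rate for each layer. Their main result, Theorem 3 of [8], bounds a weighted average of the squared gradient norms along mNAG. Its proof passes through the layers one at a time, unrolls the momentum over all past iterations, and imposes six side inequalities.

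Momentum with a single learning rate has been analyzed many times, usually through the auxiliary iterate of [6, 16]. For the heavy-ball method, [10] uses a potential that contains the whole history with recursively defined weights, and [5] uses a potential with three terms. The recent work [15] treats a general family of momentum methods under uniformly bounded variance.

Two works are closest to ours. Liu and Yuan [9] add the squared momentum to the loss at the auxiliary iterate. They combine four estimates with two free parameters and leave the constants implicit. Qiu, Ma and Milzarek [13] use a potential of exactly the form we use, with weight $3L/(1-\beta)$ on the quadratic term, and prove descent over windows of iterations. We take the auxiliary iterate and the form of the potential from these papers. Our observation is that with weight $L/2$, a single completed square gives descent at every step, with an essentially optimal range of learning rates.

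We address three questions: (I) Is the layer-wise theorem true? (II) How little is needed to prove its bound? (III) How large may the learning rates be? Our contributions are the following.

1. We give two counterexamples to Theorem 3 of [8]. The printed statement therefore cannot be proved, and some hypothesis must change.
2. We change only the learning rate condition and prove a stronger bound from one short lemma. The lemma covers mGD and mNAG together, and its only tool is the quadratic upper bound for smooth functions.
3. We show that the new condition cannot be relaxed at all for mGD, and cannot be relaxed by more than an absolute constant for mNAG.

## 2. Preliminaries and Challenges

**Gradient-Based Methods:** Let $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable and $f_{\inf}=\inf f>-\infty$. The variable $w=[(w)_1,\dots,(w)_K]$ is divided into $K$ layers, and $\nabla_k$ is the gradient in layer $k$. All norms are Euclidean. Each batch $I_t$ consists of $B$ fresh, independent, uniform indices. Starting from $v_0=w_0$, mNAG [11] with momentum $\beta\in[0,1)$ and fixed rates $\gamma_k>0$ is

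$$
(v_{t+1})_k=(w_t)_k-\frac{\gamma_k}{B}\sum_{i\in I_t}\nabla_kf_i(w_t),\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t).\tag{1}
$$

The case $\beta=0$ is mGD.

**Layer-Wise Assumptions:** We keep the assumptions of [8].

**Assumption 1 (Lipschitz Gradients).** *The gradient $\nabla f$ is $L_g$-Lipschitz. With the other layers fixed, $\nabla_kf$ is $L_k$-Lipschitz in layer $k$, where $0<L_k\le L_g$.*

**Assumption 2 (Layer-Wise Variance).** *There are constants $0<M_k\le M_g$ and $M>0$ such that, for all $w$ and $k$,*

$$
\mathbb E_i\|\nabla_kf_i(w)-\nabla_kf(w)\|^2\le M_k\|\nabla_kf(w)\|^2+M.
$$

As in [8], we take $\gamma_k=\gamma/L_k$ throughout and fix $\kappa\ge\max_kL_g/L_k$. We write

$$
\Delta=f(w_0)-f_{\inf},\qquad Q=\sum_{k=1}^K\frac1{L_k},\qquad q_k=\frac1{L_kQ},\qquad G_T=\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^Kq_k\,\mathbb E\|\nabla_kf(w_t)\|^2.
$$

**Micro-Step Analysis:** The statement in question is the following, where $(1-\beta)/\beta^2=\infty$ if $\beta=0$.

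**Claim 1 ([8, Theorem 3]).** *Suppose that Assumptions 1 and 2 hold and that*

$$
\gamma_k\le\frac{1-\beta}{8L_k}\min\Big\{1,\frac B{M_k}\Big\}\quad\text{for all }k,\tag{2}
$$

$$
\frac1K\sum_{k=1}^K\gamma_k\le\frac{1-\beta}{4L_g}\min\Big\{1,\frac{1-\beta}{\beta^2}\Big\}\min\Big\{1,\sqrt{\frac B{M_g}}\Big\}.\tag{3}
$$

*Then*

$$
G_T\le\frac{8(1-\beta)\Delta}{T\gamma Q}+\frac{M\gamma}{(1-\beta)B}\Big(4+2\kappa+\frac{2\kappa}{1-\beta}\Big).\tag{4}
$$

The argument in [8] has two gaps.

(I) The bounds on the terms called $C_2$ and $C_4$ there use $\|\nabla_kf(w)-\nabla_kf(w')\|^2\le\frac{L_g^2}{K}\|w-w'\|^2$. Assumption 1 does not provide the factor $1/K$.

(II) Lemmas 1 and 2 there replace the batch gradient by its mean inside an inner product. The other factor is evaluated after earlier micro-steps, so it depends on the same batch.

Section 4 shows that Claim 1 itself fails.

## 3. Layer-Wise Rescaling and One-Step Convergence Analysis

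### 3.1. Layer-Wise Rescaling

We remove the layers by the change of variables behind the weighted norms of coordinate descent [12]. Put

$$
(\tilde w)_k=\sqrt{L_k}\,(w)_k,\qquad F_i(\tilde w)=f_i(w),\qquad F(\tilde w)=f(w).
$$

Then $\nabla_kF_i=\nabla_kf_i/\sqrt{L_k}$. With $g_t=\frac1B\sum_{i\in I_t}\nabla F_i(\tilde w_t)$, Eq. (1) becomes mNAG with a single rate:

$$
\tilde v_{t+1}=\tilde w_t-\gamma g_t,\qquad \tilde w_{t+1}=\tilde v_{t+1}+\beta(\tilde v_{t+1}-\tilde v_t).\tag{5}
$$

Let $\mathbb E_t$ denote expectation given the batches before $I_t$. Set $a_t=\mathbb E_tg_t=\nabla F(\tilde w_t)$ and $\rho=\max_kM_k/B$. Summing over the layers and using Assumption 2 gives

$$
\|a_t\|^2=Q\sum_kq_k\|\nabla_kf(w_t)\|^2,\qquad \mathbb E_t\|g_t-a_t\|^2\le\rho\|a_t\|^2+\frac{MQ}B.\tag{6}
$$

We call the least Lipschitz constant $\ell$ of $\nabla F$ the *coupling constant*. By Assumption 1,

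$$
\ell\le \frac{L_g}{\min_kL_k}\le\kappa.\tag{7}
$$

Thus $\ell$ involves no new assumption. If $f$ is a sum of functions of single layers, then $\ell\le1$, however large $\kappa$ is. Similar constants govern parallel coordinate descent [4, 14].

### 3.2. Convergence Guarantees for mGD and mNAG

We begin with mGD. All proofs for this section are in Appendix A.

**Theorem 1 (Convergence of mGD).** *Let Assumptions 1 and 2 hold and let $\beta=0$. Suppose either that $\max_k\gamma_k\le\frac1{2L_g}\min\{1,B/M_g\}$, or that (2) holds and $\ell\le4$. Then*

$$
G_T\le\frac{2\Delta}{T\gamma Q}+\frac{\kappa M\gamma}B.
$$

This implies the bound of [8, Theorem 2], which has $8$ and $4+2\kappa$ in place of $2$ and $\kappa$. For general momentum, define

$$
\eta=\frac\gamma{1-\beta},\qquad D=1+\frac{2\beta^2}{1-\beta}+(1+\beta^2)\rho,\qquad\theta=\frac{\ell\eta D}2.
$$

**Theorem 2 (Convergence of mNAG).** *Let Assumptions 1 and 2 hold. If $\theta<1$, then for every $T\ge1$,*

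$$
G_T\le\frac1{1-\theta}\left(\frac{\Delta}{T\eta Q}+\frac{(1+\beta^2)\,\ell M\eta}{2B}\right).\tag{8}
$$

*In particular, (4) holds whenever $\theta\le7/8$.*

The next corollary expresses this condition in the terms of Claim 1.

**Corollary 1 (Two Corrections of Claim 1).** *Under Assumptions 1 and 2, each of the following implies (4).*

*(a) Conditions (2) and (3) hold with their left sides multiplied by $\max\{1,\ell/2\}$.*

*(b) The largest rate satisfies*

$$
\max_k\gamma_k\le\frac{1-\beta}{4L_g}\min\Big\{1,\ \frac{1-\beta}{\beta^2},\ \frac B{M_g}\Big\}.
$$

By (a), Claim 1 is true exactly as printed when $\ell\le2$. This includes all problems with $\kappa\le2$ and all problems that are separable across layers. By (b), when $B\ge M_g$ it is enough to replace the average in (3) by the maximum, and (2) can then be dropped.

**Corollary 2 (Sub-Linear Convergence).** *Let Assumptions 1 and 2 hold, let $\Delta>0$, and choose $\eta=\min\big\{\frac1{\ell D},\sqrt{\frac{B\Delta}{\ell MQT}}\big\}$. Then*

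$$
G_T\le\frac{2\ell D\Delta}{TQ}+4\sqrt{\frac{\ell M\Delta}{TBQ}}.
$$

### 3.3. Discussion of the Guarantees

**Batch Size.** The last term in Corollary 2 depends on $T$ and $B$ only through $TB$. Moreover, while the term containing $\rho$ dominates $D$, the admissible learning rate grows linearly with $B$. The conclusions of [8] on linear speedup and linear scaling therefore survive the correction.

**Momentum.** The noise term in (4) has order $\gamma/(1-\beta)^2$. For $\theta\le7/8$, the one in (8) has order $\gamma/(1-\beta)$. The same gain was obtained for the heavy-ball method in [10].

**Scope.** Like Claim 1, our results concern the fixed rates $\gamma/L_k$. They do not cover the gradient-dependent rates of the CLARS algorithm in [8].

## 4. Counterexamples and Optimality

All layers in this section are scalars. We use the square of a sum, a familiar obstruction to updating many coordinates at once (compare [4, 14]). For related instability results on stochastic Nesterov momentum, see [1, 2].

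### 4.1. Why Not the Average Rate?

Claim 1 fails for every $\beta$ and $B$, even without noise. Let $\gamma=(1-\beta)^2/8$, choose an integer $J\ge3/\gamma$, and put $K=J^2$. Let every $f_i$ equal

$$
f(w)=\frac12\Big(\sum_{k\le J}(w)_k\Big)^2+\frac J2\sum_{k>J}(w)_k^2.
$$

The assumptions hold with $L_k=1$ for $k\le J$, with $L_k=L_g=J$ for $k>J$, and with $M_k=M_g=M=1$. Condition (2) is immediate. Condition (3) holds because

$$
\frac1K\sum_k\gamma_k=\frac{(2J-1)\gamma}{J^2}\le\frac{(1-\beta)^2}{4L_g}.
$$

Let $s_t=\sum_{k\le J}(w_t)_k$, start from $s_0=1$, and put $\lambda=\gamma J-1\ge2$. Eq. (1) gives

$$
s_1=-(1+\beta)\lambda-\beta,\qquad s_{t+1}=-\lambda\big((1+\beta)s_t-\beta s_{t-1}\big)\quad(t\ge1).
$$

By induction, $(-1)^ts_t\ge2^t$. Since $\nabla_1f(w_t)=s_t$, we get $G_T\to\infty$, while the right side of (4) stays bounded.

### 4.2. Why Not the Square Root?

When $B<M_g$, replacing the average by the maximum is not enough. Consider

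$$
f(w)=\frac12\Big(\sum_{k=1}^K(w)_k\Big)^2,\qquad f_i=b_if,\qquad\sum_k(w_0)_k=1,\tag{9}
$$

where the numbers $b_i$ have mean $1$ and variance $M_g$. Here $L_k=1$, $L_g=\ell=\kappa=Q=K$, $M_k=M_g$ and $\Delta=1/2$. Assumption 2 holds for every $M>0$.

Let $s_t=\sum_k(w_t)_k$, so that $G_T=\frac1T\sum_{t<T}\mathbb Es_t^2$. Let $\xi_t$ be the average of $b_i$ over $I_t$, so that $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^2=1+\rho$. For $\beta=0$ we have $s_{t+1}=(1-\gamma K\xi_t)s_t$, and hence

$$
\mathbb Es_t^2=\big(1-2\gamma K(1-\theta)\big)^t.\tag{10}
$$

Take $K=16$, $B=1$, $\gamma=1/512$, $n=65$ and $(b_i)=(65,0,\dots,0)$. Then $M_g=64$, all rates are equal, and both (2) and (3) hold with equality. Yet $\theta=65/64$, and $\mathbb Es_t^2=(1025/1024)^t\to\infty$.

At $\beta=0$, both examples also refute Theorem 2 of [8], whose learning rate conditions follow from (2) and (3).

### 4.3. The Corrected Condition Is Necessary

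**Theorem 3 (Optimality).** *Consider problem (9) with any $K$, $B$, $M_g$, $\gamma$ and $\beta$. If (4) holds for all $T\ge1$ and all $M>0$, then $\theta\le63$. If in addition $\beta=0$, then $\theta\le7/8$.*

The threshold $7/8$ in Theorem 2 is therefore exact for mGD. For any momentum, batch size, variance factor and positive integer $\ell$, it cannot be raised by more than a factor of $72$. We have not optimized this factor. The proof is in Appendix B and is not used for the convergence guarantees.

## 5. Conclusion

The layer-wise convergence theorem of [8] fails as printed because its learning rate conditions do not control the coupling between layers. Its bound holds under the single condition $\theta\le7/8$, which is optimal up to an absolute constant. After rescaling the layers, the proof needs only one step of the algorithm, with no micro-steps, no unrolled momentum and no free parameters.

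## References

[1] A. Andreyev, A. Ananthkumar, M. Walden, T. Poggio, and P. Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.

[2] M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414, 2020.

[3] L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

[4] J. K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for L1-regularized loss minimization. In *ICML*, 2011.

[5] A. Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

[6] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, pages 310–315, 2015.

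[7] P. Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677, 2017.

[8] Z. Huo, B. Gu, and H. Huang. Large batch training does not need warmup. arXiv:2002.01576, February 2020. All our statements about this work refer to this version.

[9] J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295, 2022.

[10] Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989, 2020.

[11] Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 269:543–547, 1983.

[12] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[13] J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis. arXiv:2405.16954, 2024.

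[14] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156:433–484, 2016.

[15] Z. Wang and A. Yurtsever. Generalized stochastic gradient descent with momentum methods for smooth optimization. arXiv:2602.23444, 2026.

[16] T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

[17] Y. You, I. Gitman, and B. Ginsburg. Scaling SGD batch size to 32K for ImageNet training. arXiv:1708.03888, 2017.

## Appendix A. One-Step Analysis of mGD and mNAG

We use one standard fact [3]: if $\nabla F$ is $\ell$-Lipschitz, then $F(z+h)\le F(z)+\langle\nabla F(z),h\rangle+\frac\ell2\|h\|^2$. Each iterate takes finitely many values, so all expectations are finite.

With $\tilde v_{-1}=\tilde v_0$, define

$$
e_t=\frac\beta{1-\beta}(\tilde v_t-\tilde v_{t-1}),\qquad z_t=\tilde v_t+e_t,\qquad\Phi_t=F(z_t)+\frac\ell2\|e_t\|^2.
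$$

Eq. (5) says that $\tilde w_t=\tilde v_t+(1-\beta)e_t$ and $\tilde v_{t+1}=\tilde v_t+(1-\beta)(e_t-\eta g_t)$. Hence

$$
z_t-\tilde w_t=\beta e_t,\qquad e_{t+1}=\beta(e_t-\eta g_t),\qquad z_{t+1}=z_t-\eta g_t.\tag{11}
$$

**Lemma 1.** *Under Assumptions 1 and 2,*

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-(1-\theta)\eta\|a_t\|^2+\frac{(1+\beta^2)\,\ell\eta^2MQ}{2B}.
$$

**Proof.** Put $x=\|e_t\|$, $y=\eta\|a_t\|$ and $\sigma^2=\eta^2\,\mathbb E_t\|g_t-a_t\|^2$. By (11), $\|\nabla F(z_t)-a_t\|\le\ell\beta x$. The quadratic upper bound and the triangle inequality give, respectively,

$$
\begin{aligned}
\mathbb E_tF(z_{t+1})&\le F(z_t)-\eta\|a_t\|^2+\frac\ell2\big(2\beta xy+y^2+\sigma^2\big),\\
\mathbb E_t\|e_{t+1}\|^2&\le\beta^2\big((x+y)^2+\sigma^2\big).
\end{aligned}
$$

Add $\ell/2$ times the second estimate to the first, and subtract $\Phi_t$. Completing the square removes $x$:

$$
2\beta xy+\beta^2(x+y)^2-x^2=\frac{2\beta^2y^2}{1-\beta}-(1-\beta^2)\Big(x-\frac{\beta y}{1-\beta}\Big)^2\le\frac{2\beta^2y^2}{1-\beta}.
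$$

Therefore

$$
\mathbb E_t\Phi_{t+1}-\Phi_t\le-\eta\|a_t\|^2+\frac\ell2\Big[\Big(1+\frac{2\beta^2}{1-\beta}\Big)y^2+(1+\beta^2)\sigma^2\Big].
$$

By (6), $\sigma^2\le\rho y^2+\eta^2MQ/B$. Since $\frac\ell2Dy^2=\theta\eta\|a_t\|^2$, the lemma follows. ∎

**Proof of Theorem 2.** Take expectations in Lemma 1 and sum over $t<T$. We have $\Phi_0=f(w_0)$, $\Phi_T\ge f_{\inf}$, and $\sum_{t<T}\mathbb E\|a_t\|^2=TQG_T$ by (6). Dividing by $(1-\theta)\eta TQ$ gives (8).

If $\theta\le7/8$, then $1/(1-\theta)\le8$. By (7) and $1+2\beta^2\le1+\beta+\beta^2\le\frac1{1-\beta}$, we have $4(1+\beta^2)\ell\le2\kappa+\frac{2\kappa}{1-\beta}$. So (8) implies (4). ∎

**Proof of Theorem 1.** Here $\theta=\ell\gamma(1+\rho)/2$, and $\ell\gamma\le L_g\max_k\gamma_k$ by (7). Either hypothesis gives $\ell\gamma\max\{1,\rho\}\le1/2$, so $\theta\le1/2$. Now apply (8) and $\ell\le\kappa$. ∎

**Proof of Corollary 1.** We have $\theta\le\ell\eta\big(\frac12+\frac{\beta^2}{1-\beta}+\rho\big)$.

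(a) Put $\eta'=\eta\max\{1,\ell/2\}$, so that $\ell\eta\le2\eta'$. The scaled condition (2) gives $\eta'\le1/8$ and $\eta'\rho\le1/8$. Since every $\gamma_k\ge\gamma/L_g$, the scaled condition (3) gives $\eta'\beta^2/(1-\beta)\le1/4$. Thus $\theta\le2\big(\frac1{16}+\frac14+\frac18\big)=\frac78$.

(b) Since $\ell\gamma\le L_g\max_k\gamma_k$, each of $\ell\eta$, $\ell\eta\beta^2/(1-\beta)$ and $\ell\eta\rho$ is at most $1/4$. Thus $\theta\le5/8$. ∎

**Proof of Corollary 2.** Here $\theta\le1/2$, so (8) gives $G_T\le\frac{2\Delta}{T\eta Q}+\frac{2\ell M\eta}B$. Use $\frac1\eta\le\ell D+\sqrt{\frac{\ell MQT}{B\Delta}}$ in the first term and $\eta\le\sqrt{\frac{B\Delta}{\ell MQT}}$ in the second. ∎

## Appendix B. Exact Analysis of the Quadratic Example

**Proof of Theorem 3.** Let $s_t$ and $\xi_t$ be as in Section 4.2, and put $u=K\eta$ and $X=\sum_{t\ge0}\mathbb Es_t^2$. Letting $M\to0$ and then $T\to\infty$ in (4) gives $uX\le4$. Since $X\ge s_0^2=1$, we also have $u\le4$.

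If $\beta=0$, then (10) and $X<\infty$ force $\theta<1$ and $uX=\frac1{2(1-\theta)}$. Hence $\theta\le7/8$.

For general $\beta$, let $p_t=\sum_k(v_t)_k$, with $p_{-1}=p_0=1$. Put $m_t=p_t-p_{t-1}$ and $\zeta_t=s_t+\frac{\beta^2}{1-\beta}m_t$. Eq. (1) gives $s_t=p_t+\beta m_t$ and

$$
\zeta_{t+1}=\zeta_t-u\xi_ts_t,\qquad m_{t+1}=\beta m_t-(1-\beta)u\xi_ts_t,\qquad p_t^2-p_{t-1}^2=2m_ts_t-(1+2\beta)m_t^2.\tag{12}
$$

Set

$$
r=\frac{u\beta^2}{1-\beta},\qquad N=u^2(1+\rho)X,\qquad Y=\sum_{t\ge0}\mathbb E[m_ts_t],\qquad Z=\sum_{t\ge0}\mathbb Em_t^2.
$$

By convexity, $\mathbb Em_{t+1}^2\le\beta\,\mathbb Em_t^2+(1-\beta)u^2(1+\rho)\mathbb Es_t^2$, so $Z\le N<\infty$. Hence $Y$ converges absolutely, and $\mathbb E\zeta_t^2$ and $\mathbb Ep_t^2$ tend to $0$.

Square the first two relations in (12). Taking expectations in all three and summing over $t$ gives

$$
2uX+2rY=1+N,\qquad(1+\beta)Z+2\beta uY=(1-\beta)N,\qquad(1+2\beta)Z=1+2Y.
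$$

Let $c=\frac{1+\beta}{1+2\beta}\ge\frac23$. The last two equations give $2Y=\frac{(1-\beta)N-c}{c+\beta u}$. Substituting this into the first, and using $\frac c{c+\beta u}\ge\frac17$, we obtain

$$
2uX=1+\frac{\big(c+\beta(1-\beta)u\big)N+cr}{c+\beta u}\ge1+\frac{N+r}7.
$$

Thus $N\le14uX$, that is, $u(1+\rho)\le14$. Since $uX\le4$, we also get $r\le49$. Finally, $\theta\le u(1+\rho)+r\le63$. ∎
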